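# Combining thresholding rules: one estimator is as good as the best rule in hindsight

Claude

*Autonomous unpublished manuscript*

We consider the problem of combining thresholding estimators that are computed on the same data in the Gaussian white noise model. We prove that for any countable list of thresholding or shrinkage rules, in arbitrary orthonormal bases, a single estimator does as well as an oracle that knows the signal and picks the best rule for each data set. The risk bound has leading constant one, holds for every square-integrable function at every noise level, and involves no dimension. The rules only have to be measurable. If they are keep-or-kill rules in one basis, so is their combination. We also show that this property fails for general estimators, even for two of them and with any leading constant. As an example, we treat block thresholding rules whose basis and level-dependent thresholds are chosen in hindsight.

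**Keywords:** aggregation; keep-or-kill estimators; maxisets; oracle inequalities; thresholding rules; wavelet methods

*AMS Subject Classifications*: 62G05, 62G20, 62C20, 42C40

## 1. Introduction

Wavelet thresholding procedures can rarely be ranked, since each is suited to its own class of signals. Autin, Freyermuth, and von Sachs (2012) proposed to combine them instead. They proved that the maximum of two thresholding scores yields a maxiset containing both original maxisets, under a large-deviation condition and a sparsity condition. This is a statement about rates, but their simulations suggest more. On twelve test functions, the risk of their combined estimator never exceeds that of its better ingredient by more than about 8%. Can thresholding rules *always* be combined with no first-order loss of risk?

We prove that they can. For any sequence $\hat f_1,\hat f_2,\dots$ of thresholding procedures, there is a procedure $\hat f$ such that, as the noise level $\epsilon$ tends to zero,

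$$\mathbb E\|\hat f-f\|^2\le(1+o(1))\ \mathbb E\min_{k\le M}\|\hat f_k-f\|^2 .\tag{1}$$

This holds for every $M$ and every $f$ that has no finite expansion in the bases involved. The minimum is inside the expectation, and the procedures may use different bases. Theorem 5.2 gives a non-asymptotic version with a universal remainder.

The closest earlier results restrict the estimators or weaken the comparison.

- Sharp oracle inequalities are known for projections (Leung and Barron 2006) and for affine estimators (Bellec 2018; see also Peng 2026). Bellec's inequality also has the minimum inside the expectation.
- Stein's risk estimate handles Lipschitz estimators (Bellec and Zhang 2021). Data-driven tuning is also available for particular continuous thresholding families (Donoho and Johnstone 1995; Cai and Zhou 2009; Jiang and Zhang 2013). Nonlinear keep-or-kill rules are discontinuous.
- Splitting or cloning the sample (Nemirovski 2000) allows arbitrary estimators, but compares with their risks at a larger noise level.
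- Baraud, Giraud, and Huet (2014) select among arbitrary estimators on the same data. Their leading constant exceeds one, and their bound contains a complexity weight for the set of kept coefficients.

The result does not follow from a general aggregation principle. Theorem 5.4 gives two estimators that cannot be combined at any bounded cost.

Sections 2 and 3 present the model and the benchmark. Section 4 isolates the one property of thresholding rules that we need. Section 5 contains the main theorems and their limitation, and Section 6 treats block thresholding. All proofs are in the appendix.

## 2. Background of study

We observe $Y=f+\epsilon\xi$, where $f\in L_2([0,1])$, $\epsilon>0$ is known and $\xi$ is Gaussian white noise. We write $\|\cdot\|$ for the $L_2$-norm. An estimator is a measurable function of $Y$ with values in $L_2([0,1])$.

Let $\mathcal B_1,\mathcal B_2,\dots$ be a finite or infinite sequence of orthonormal bases. In any one of them, say $(\psi_i)_{i\ge1}$, the observations are

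$$Y_i=\theta_i+\epsilon\xi_i,\qquad \theta_i=\langle f,\psi_i\rangle,\qquad \xi_i\ \text{i.i.d. }\mathcal N(0,1).$$

DEFINITION 2.1 *A* shrinkage estimator *in the basis $(\psi_i)$ is an estimator of the form $\sum_i\gamma_i(Y)Y_i\psi_i$ with $0\le\gamma_i\le1$. It is a* keep-or-kill estimator *(KK-estimator) if every $\gamma_i$ takes its values in $\{0,1\}$ and finitely many coefficients are kept.*

Each $\gamma_i$ may depend on all the data in any measurable way. Hard and soft thresholding, block rules and tree rules are therefore included. We treat the scaling coefficient like any other; forcing it to be kept costs at most $\epsilon^2$.

## 3. Maxiset approach and hindsight risk

A *procedure* is a family of estimators indexed by $\epsilon\in(0,e^{-1})$. Its maxiset for a rate $v_\epsilon$ is the set of functions $f$ with $\sup_\epsilon v_\epsilon^{-1}\mathbb E\|\hat f-f\|^2<\infty$. An inclusion between maxisets ignores constants, so we use a more demanding benchmark.

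DEFINITION 3.1 *Let $(\hat f_k)_{k\ge1}$ be a finite or infinite list of estimators, with deterministic penalties $p_k\ge1+\ln^{40}k$. Its* hindsight risk *is*

$$\mathcal H(f)=\mathbb E\min_k\big\{\|\hat f_k-f\|^2+\epsilon^2p_k\big\}.$$

For a fixed finite list, the penalties contribute $O(\epsilon^2)$. For a list whose size is polynomial in $1/\epsilon$, they can be taken negligible with respect to every rate $\epsilon^{4s/(1+2s)}$.

## 4. Risk properties of thresholding rules

We recall the ideal risk of Donoho and Johnstone (1994) and let it choose its basis.

DEFINITION 4.1 *Let $\mathcal S_n(f)=\sum_i\min(\theta_i^2,\epsilon^2)$, the coefficients being taken in $\mathcal B_n$, and let*

$$\mathcal S(f)=\min_n\{\mathcal S_n(f)+\epsilon^2n^{120}\}.$$

A general estimator may be exact at a given function. Shrinkage estimators cannot do much better than the ideal risk, even with hindsight.

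PROPOSITION 4.2 *Suppose that each $\hat f_k$ is a shrinkage estimator in a basis $\mathcal B_{n_k}$, and take*

$$p_k=n_k^{120}+\ln^{40}k.\tag{2}$$

*Then $\mathcal S(f)\le C\,\mathcal H(f)$ for all $f$, where $C$ is a universal constant.*

## 5. Combining thresholding rules to get the smallest risk

### 5.1. *Asking for the best rule in hindsight*

Our first theorem makes no assumption on the estimators. It bounds the cost of combining them by a power smaller than one of the hindsight and ideal risks.

THEOREM 5.1 *There is a universal constant $C$ with the following property. For every $\epsilon>0$, every sequence of bases and every list as in Definition 3.1, there is an estimator $\hat f$ such that, for all $f\in L_2([0,1])$,*

$$\mathbb E\|\hat f-f\|^2\le\mathcal H(f)+C\epsilon^{1/60}\big(\mathcal H(f)+\mathcal S(f)\big)^{119/120}.$$

For thresholding rules the ideal risk drops out, which gives our main result.

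THEOREM 5.2 *Let each $\hat f_k$ be a shrinkage estimator in a basis $\mathcal B_{n_k}$, with the penalties (2). There is an estimator $\hat f$ such that, for all $f\in L_2([0,1])$,*

$$\mathbb E\|\hat f-f\|^2\le\mathcal H(f)\left[1+C\left(\frac{\epsilon^2}{\mathcal H(f)}\right)^{1/120}\right],$$

*where $C$ is universal. If all the $\hat f_k$ are KK-estimators in the same basis, then $\hat f$ can be chosen to be a non-randomised KK-estimator in that basis.*

COROLLARY 5.3 *Consider a sequence of shrinkage procedures, each using a basis that does not depend on $\epsilon$. There is one procedure $\hat f$ with the following properties.*

(a) *Inequality (1) holds for every $M$ and every $f$ having infinitely many non-zero coefficients in each of the bases used by $\hat f_1,\dots,\hat f_M$.*

(b) *For every rate $v_\epsilon\ge\epsilon^2$, the maxiset of $\hat f$ contains the maxisets of all the $\hat f_k$.*

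*Remark 1* Here is an informal account of the proof. Under a prior, the oracle's choice is a short message about $f$, and we must show that it barely moves the posterior mean. A short message can move that mean far only in a direction in which the mean jumps as a function of the data. Such jumps are rare in three kinds of direction: a fixed vector, a large coordinate of $f$, and the noise restricted to a set of large coordinates. The key observation (Lemma A.3) is that the difference between two sparse explanations of the same data is essentially a combination of these directions, with controlled coefficients.

Convexity under small perturbations, and the exchange of the signal with a posterior draw, are familiar from work on overlap concentration (see Barbier and Panchenko 2022). That work averages over an added side channel, which is not available here. The passage from priors to individual functions is the classical minimax argument (Wald 1950). The removal of randomisation is in the spirit of Dvoretzky, Wald, and Wolfowitz (1951).

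### 5.2. *Limitation of the method*

The term $\mathcal S(f)$ cannot be removed from Theorem 5.1, whatever leading constant is allowed.

THEOREM 5.4 (General estimators cannot be combined) *For every $\epsilon>0$ and $\Gamma\ge1$, there are two estimators $\hat f_1,\hat f_2$ such that, for every estimator $\hat f$, some $f$ satisfies*

$$\min_{k=1,2}\mathbb E\|\hat f_k-f\|^2\le\epsilon^2/\Gamma\qquad\text{and}\qquad\mathbb E\|\hat f-f\|^2\ge\Gamma\epsilon^2 .$$

The two estimators are decoders of the single parity-check code (Silverman and Balser 1954) and of its complement.

Thresholding rules are also more costly to combine than affine estimators of bounded norm, for which the remainder is of order $\epsilon^2\ln M$ (Bellec 2018).

PROPOSITION 5.5 *There are constants $c>0$ and $M_0$ such that the following holds. Let $N\ge8$ and $M$ be integers, let $a=\sqrt{2\ln N}$, and suppose that $M_0\le M\le e^a$. There are $M$ hard thresholding estimators, each restricted to $N$ coefficients of one basis, such that for every $\hat f$ some $f$ satisfies*

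$$\min_k\mathbb E\|\hat f_k-f\|^2\le2a^2\epsilon^2,\qquad \mathbb E\|\hat f-f\|^2\ge\min_k\mathbb E\|\hat f_k-f\|^2+c\,\epsilon^2a\ln M .$$

Taking $M$ fixed shows that the exponent $119/120$ cannot be replaced by one below $1/2$. Taking $M=\lfloor e^a\rfloor$ shows that $\ln^{40}k$ cannot be replaced by $\ln^qk$ with $q<2$.

*Remark 2* We have not optimised the exponents, and their best values remain open. Also, Theorems 5.1 and 5.2 are existence results. The estimator depends only on $\epsilon$, the bases and the penalised list, but we give no efficient algorithm for it.

## 6. Example: combining block thresholding rules

Let $t_\epsilon=\epsilon\sqrt{\ln(1/\epsilon)}$. A thresholding rule $\mu$ in the sense of Autin et al. (2012, Definition 4.1) gives each wavelet coefficient a score that is nonincreasing in a parameter $m$. It keeps the set $\mathcal K_{\epsilon,m,\mu}$ of coefficients whose score exceeds $mt_\epsilon$ and whose level $j$ satisfies $2^j<(mt_\epsilon)^{-2}$. The Hard, Hard Tree and Blockshrink rules are of this type. Their Block Tree rule keeps the union of the last two sets.

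Fix $P$ such rules $\mu^{(1)},\dots,\mu^{(P)}$ and at most $P$ wavelet bases. A *tuning* $\tau$ consists of a basis and of a value $m_{j,p}$ for each level $j$ with $2^j<\epsilon^{-2}$ and each $p\le P$. Each value is either a rational number at least 1 or $+\infty$, which switches the rule off. The estimator $\hat f_\tau$ keeps the scaling coefficient and, at level $j$, the coefficients in $\bigcup_p\mathcal K_{\epsilon,m_{j,p},\mu^{(p)}}$. Put

$$\mathcal O(f)=\mathbb E\inf_\tau\|\hat f_\tau-f\|^2 .$$

This oracle sees both $f$ and the data before choosing the basis and, level by level, the rules and their thresholds.

COROLLARY 6.1 *There is a procedure $\hat f$ such that, for all $f$ and $0<\epsilon<e^{-1}$,*

$$\mathbb E\|\hat f-f\|^2\le\mathcal O(f)+C\epsilon^{1/60}\mathcal O(f)^{119/120}+C_P\,\epsilon^2\ln^{80}(1/\epsilon).$$

*In particular, for all $s>0$ and for $v_\epsilon=\epsilon^{4s/(1+2s)}$ or $v_\epsilon=t_\epsilon^{4s/(1+2s)}$,*

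$$\limsup_{\epsilon\to0}v_\epsilon^{-1}\mathbb E\|\hat f-f\|^2\le\limsup_{\epsilon\to0}v_\epsilon^{-1}\mathcal O(f).$$

*With a single basis, $\hat f$ can be chosen keep-or-kill.*

No large-deviation, sparsity or cautiousness condition on the rules is needed.

# A. Appendix

The letters $C$ and $c$ stand for positive universal constants whose values may change, and $\alpha=119/120$. By scaling we take $\epsilon=1$, except in the proofs of the two corollaries. We write $\theta$ for the unknown function and $\mathbb P_\theta$ for the law of $Y$. These laws are mutually absolutely continuous. The standard normal distribution function is $\Phi$.

## A.1. *Technical lemmas and their proofs*

Fix a prior $\pi$ with finite support $\Theta\subset L_2([0,1])$. Let

$$\pi_y(x)\propto\pi(x)\exp\big(\langle x,y\rangle-\|x\|^2/2\big),\qquad\bar\theta(y)=\sum_{x\in\Theta}x\,\pi_y(x).$$

These depend on $y$ only through finitely many inner products. They therefore make sense for $y=Y+v$, simultaneously for all $v\in L_2$. Put $r(\theta)=\mathbb E_\theta\|\bar\theta(Y)-\theta\|^2$. For a unit vector $d$ and $w>0$, put

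$$\Delta_w(d)=\langle d,\bar\theta(Y+wd)-\bar\theta(Y-wd)\rangle .$$

For other vectors, set $\Delta_w(v)=\Delta_w(v/\|v\|)$ and $\Delta_w(0)=0$.

We call $u$ an *$\ell$-shift* if $u=\sum_xx\,\nu(x)-\bar\theta(Y)$ for some probability $\nu\le e^\ell\pi_Y$.

LEMMA A.1 *For a unit vector $d$, the map $t\mapsto\langle d,\bar\theta(y+td)\rangle$ is nondecreasing. Every $\ell$-shift $u$ satisfies, for all $v$ and all $w>0$,*

$$|\langle v,u\rangle|\le\|v\|\big(\ell/w+\Delta_w(v)\big).$$

*Proof* The function $\Lambda(t)=\ln\sum_xe^{t\langle d,x\rangle}\pi_y(x)$ is convex, with $\Lambda(0)=0$ and $\Lambda'(t)=\langle d,\bar\theta(y+td)\rangle$. This gives the first claim. For $y=Y$, Jensen's inequality gives

$$w\sum_x\langle d,x\rangle\nu(x)\le\ell+\Lambda(w)\le\ell+w\Lambda'(w).$$

Hence $\langle d,u\rangle\le\ell/w+\Lambda'(w)-\Lambda'(0)\le\ell/w+\Delta_w(d)$. Apply this to $d=\pm v/\|v\|$, noting that $\Delta_w(-d)=\Delta_w(d)$. ■

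LEMMA A.2 *Let $X$ have a density $p$ that is positive and satisfies $|(\ln p)'|\le\lambda$ on $[a-2,b+2]$, where $\lambda\ge1$. If $F$ is bounded and nondecreasing and $0<w\le1/\lambda$, then*

$$\mathbb E\big[(F(X+w)-F(X-w))^2\,\mathbf 1\{a\le X\le b\}\big]\le C\lambda w\,\mathbb EF(X)^2 .$$

*Proof* With $G=F|F|$, we have

$$(F(x+w)-F(x-w))^2\le2\big(G(x+w)-G(x-w)\big).$$

Put $q(x)=p(x)(1-\operatorname{dist}(x,[a,b]))_+$. The expectation to be bounded is at most

$$2\int\big(G(x+w)-G(x-w)\big)q(x)\,dx=2\int G(x)\big(q(x-w)-q(x+w)\big)\,dx .$$

The function $q$ vanishes outside $[a-1,b+1]$ and satisfies $|q'|\le2\lambda p$ almost everywhere. On $[a-2,b+2]$, the density changes by a factor at most $e$ over a distance $w$. Thus $|q(x-w)-q(x+w)|\le4e\lambda w\,p(x)$ for all $x$, and the lemma follows. ■

The next lemma is the core of the argument.

LEMMA A.3 *Fix a basis $\mathcal B_n$ and a number $L\ge4$, and put $V=L^{40}$. There is a function $Z_{n,L}(\theta,Y)\ge0$ such that*

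$$\mathbb E_\theta Z_{n,L}(\theta,Y)\le C(1+r(\theta))/L\qquad(\theta\in\Theta),\tag{3}$$

*and such that the following holds almost surely. For every $L$-shift $u$ and all $\theta,\theta'\in\Theta$ for which $\mathcal S_n(\theta)$, $\mathcal S_n(\theta')$ and $\|\theta-\theta'\|^2$ are at most $V$,*

$$\langle\theta-\theta',u\rangle\le\tfrac12\|u\|^2+CV/L+Z_{n,L}(\theta,Y)+Z_{n,L}(\theta',Y).\tag{4}$$

*Proof* Coordinates are taken in $\mathcal B_n=(\psi_i)$. Set

$$T=L^5,\qquad w_1=L^{-3},\qquad w_2=L^{-13}.$$

Let $s$ be the odd function with $s'(x)=T^{-1}\int_T^{2T}\mathbf 1\{|x|>z\}\,dz$. It vanishes on $[-T,T]$, its derivative is $T^{-1}$-Lipschitz, and

$$|s(x)|\le|x|,\qquad|x-s(x)|\le2T.$$

*Step 1: definition of $Z_{n,L}$.* Put $Z_{n,L}(\theta,\cdot)=0$ if $\mathcal S_n(\theta)>V$. Otherwise write $\xi=Y-\theta$ and define

$$A=\{i:|\theta_i|>1\},\qquad A_z=\{i:|\theta_i|>z\}\quad(T\le z\le2T),\qquad v_i=\theta_i-s(\theta_i).$$

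Then $|A|\le V$ and $\|v\|\le2T\sqrt V$. Let $\xi_{A_z}=\sum_{i\in A_z}\xi_i\psi_i$. Call $(\theta,Y)$ *typical* if

$$\max_{i\in A}|\xi_i|\le L,\qquad|\langle\xi,v\rangle|\le L\|v\|,\qquad\Big|\|\xi_{A_z}\|-\sqrt{|A_z|}\Big|\le L\quad\text{for all }z.$$

The sets $A_z$ are nested, so at most $V$ distinct ones are non-empty. By Gaussian concentration, the pair is atypical with $\mathbb P_\theta$-probability at most $CVe^{-(L-1)^2/2}$. Put

$$Q_1=\sum_{i\in A}\Delta_{w_1}(\psi_i)^2,\qquad Q_2=\Delta_{w_2}(v)^2+\frac1T\int_T^{2T}\Delta_{w_2}(\xi_{A_z})^2\,\mathbf 1\{|A_z|\ge9L^2\}\,dz .$$

Define $Z_{n,L}=LQ_1+L^{11}Q_2$ for typical pairs and $Z_{n,L}=V$ for atypical ones.

*Step 2: proof of (3).* Let $d$ be $\psi_i$ with $i\in A$, or $v/\|v\|$. Condition on the noise orthogonal to $d$. By Lemma A.1, $\langle d,\bar\theta(Y)-\theta\rangle$ is then a nondecreasing function of the standard normal variable $X=\langle\xi,d\rangle$. Lemma A.2 on $[-L,L]$, with $\lambda=5L$, gives for $w\in\{w_1,w_2\}$

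$$\mathbb E_\theta\big[\Delta_w(d)^2\,\mathbf 1\{\text{typical}\}\big]\le CLw\,\mathbb E_\theta\langle d,\bar\theta(Y)-\theta\rangle^2 .\tag{5}$$

Next let $d=\xi_{A_z}/\|\xi_{A_z}\|$, where $k=|A_z|\ge9L^2$. Condition on $d$ and on the noise outside $A_z$. The same inner product is a nondecreasing function of $X=\|\xi_{A_z}\|$, which has the chi density with $k$ degrees of freedom. For $|x-\sqrt k|\le L+2$ we have $x\ge\sqrt k/2$, and so

$$|(\ln p)'(x)|=\frac{|k-1-x^2|}{x}\le3(L+2)+1\le5L .$$

Thus (5) holds for this $d$ as well.

By Bessel's inequality, the expectations of $Q_1$ and $Q_2$ on the typical event are at most $CL^{-2}r(\theta)$ and $CL^{-12}r(\theta)$, respectively. The atypical event contributes at most $CV^2e^{-(L-1)^2/2}\le C/L$. This proves (3).

*Step 3: proof of (4).* If either pair is atypical, use $\langle\theta-\theta',u\rangle\le\frac12\|u\|^2+\frac12V$. Suppose that both are typical, and mark the objects attached to $\theta'$ with a prime. Put

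$$g_i=s(Y_i)\mathbf 1\{i\in A\},\qquad g_i'=s(Y_i)\mathbf 1\{i\in A'\},\qquad h=g-g'.$$

Then $\theta-\theta'=(\theta-g)-(\theta'-g')+h$.

Expanding $s(Y_i)$ around $\theta_i$ for $i\in A$ gives

$$\theta-g=v-\frac1T\int_T^{2T}\xi_{A_z}\,dz+\rho ,$$

where $\rho$ is supported by $A$ and $|\rho_i|\le L^2/T$. Hence $\|\rho\|\le L^{-3}\sqrt V$. We always have $\|\xi_{A_z}\|\le2\sqrt V$, and we have $\|\xi_{A_z}\|\le4L$ when $|A_z|<9L^2$. Apply Lemma A.1 to $v$ and to the $\xi_{A_z}$ with $|A_z|\ge9L^2$, and the Cauchy–Schwarz inequality to the remaining terms:

$$|\langle\theta-g,u\rangle|\le4T\sqrt V\big(L/w_2+\sqrt{Q_2}\big)+\big(4L+L^{-3}\sqrt V\big)\|u\| .$$

Here $T\sqrt V\,L/w_2=L^{39}=V/L$ and $4T\sqrt{VQ_2}\le4V/L+L^{11}Q_2$. Therefore

$$|\langle\theta-g,u\rangle|\le\tfrac14\|u\|^2+CV/L+L^{11}Q_2 .\tag{6}$$

The same bound holds for $\theta'-g'$, with $Q_2'$.

If $h_i\ne0$, then $|Y_i|>T$ and $i$ lies in exactly one of $A$ and $A'$. One of $\theta_i,\theta_i'$ is then within $L$ of $Y_i$, and the other lies in $[-1,1]$. Consequently $|h_i|\le|Y_i|\le2|\theta_i-\theta_i'|$, which gives

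$$\|h\|^2\le4V,\qquad\sum_i|h_i|\le\frac1T\sum_{i:\,h_i\ne0}Y_i^2\le\frac{4V}T .$$

Applying Lemma A.1 to each $\psi_i$, we get

$$|\langle h,u\rangle|\le\frac{4V}T\cdot\frac L{w_1}+2\sqrt{V(Q_1+Q_1')}\le\frac{5V}L+L(Q_1+Q_1').$$

Adding this to the two bounds (6) proves (4). ■

## A.2. *Proof of Proposition* 4.2

*Proof* In the basis $\mathcal B_n$, put

$$G_n=\sum_i\min(\theta_i^2,1)\,\mathbf 1\{\theta_i\xi_i\le-|\theta_i|\}.$$

If $\theta_i>0$ and $\xi_i\le-1$, then $\gamma Y_i\le(\theta_i-1)_+$ for every $\gamma\in[0,1]$. The case $\theta_i<0$ is symmetric. Hence every shrinkage estimator in $\mathcal B_n$ has loss at least $G_n$.

The terms of $G_n$ are independent and lie in $[0,1]$, and $\mathbb EG_n=\Phi(-1)\mathcal S_n\ge\mathcal S_n/7$. Chernoff's bound gives

$$\mathbb P_\theta(G_n<\mathcal S_n/14)\le e^{-\mathcal S_n/56}.\tag{7}$$

Let $R=\sum_n\mathcal S_n\mathbf 1\{\mathcal S_n>n,\ G_n<\mathcal S_n/14\}$. Then $\mathbb ER\le\sum_n\sup_{x>n}xe^{-x/56}\le C$. For every $k$,

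$$\mathcal S\le\mathcal S_{n_k}+n_k^{120}\le14\|\hat f_k-\theta\|^2+2n_k^{120}+R .$$

Minimising over $k$ and taking expectations gives $\mathcal S\le14\mathcal H+C$. Since $\mathcal H\ge1$, the result follows. ■

## A.3. *Proof of Theorem* 5.1

*Proof* Put $U=\mathcal H+\mathcal S$, so that $U\ge2$. In the first three steps, $\theta$ is drawn from a finitely supported prior $\pi$ on $\{U<\infty\}$, and $\mathbb E$ is the joint expectation.

*Step 1: the oracle's message.* Let $K=K(\theta,Y)$ be the first index attaining the minimum in Definition 3.1. Let $J=\lceil\log_2U(\theta)\rceil$ and $B=(K,J)$. Define

$$\tilde\theta=\mathbb E[\theta\mid Y,B],\qquad u=\tilde\theta-\bar\theta(Y),\qquad\omega=2^{J/120},\qquad D=\mathbb E\big[\omega\|u\|^2\big]<\infty .$$

Let $e^{-\ell}$ be the conditional probability, given $Y$, of the observed value of $B$. Then $u$ is an $\ell$-shift. Moreover,

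$$\mathbb E\big[e^\ell(KJ)^{-2}\big]\le\sum_{k,j\ge1}(kj)^{-2}\le3 .$$

Thus $\ell\le2\ln(KJ)+X$, where $X\ge0$ and $\mathbb Ee^X\le4$. Since $\mathbb E_\theta\ln^{40}K\le U(\theta)$ and $\ln^{40}J\le CU(\theta)$, Jensen's inequality yields

$$\mathbb E\,\ell^{40\alpha}\le C\,\mathbb EU^\alpha .\tag{8}$$

*Step 2: the bound $D\le C\,\mathbb EU^\alpha$.* Draw $\theta'$ from $\pi_Y$, independently of $\theta$ given $Y$. Then $(\theta',Y)$ has the same law as $(\theta,Y)$, and $\mathbb E[\theta-\theta'\mid Y,B]=u$. Hence

$$D=\mathbb E\big[\omega\langle\theta-\theta',u\rangle\big].$$

Let $n$ attain the minimum defining $\mathcal S(\theta)$. Put

$$W=4^{40}+2^{J+1}+2\|\theta-\theta'\|^2+\ell^{40}+r(\theta)+r(\theta'),$$

and let $L$ be the least power of two with $L^{40}\ge W$. Since $x\mapsto\min(|x|,1)$ is 1-Lipschitz,

$$\mathcal S_n(\theta')\le2\mathcal S_n(\theta)+2\|\theta-\theta'\|^2\le W .$$

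Also $\ell\le L$. As $(n,L)$ takes only countably many values, we may apply (4) with this random choice.

Both $\omega$ and $n$ are at most $2^{J/120}\le L^{1/3}$. In particular $\omega V/L\le L^{39+1/3}\le CW^\alpha$. For $x=\theta$ and for $x=\theta'$, we also have

$$\omega Z_{n,L}(x,Y)\le\sum_{L'}\ \sum_{n'\le L'^{1/3}}L'^{1/3}Z_{n',L'}(x,Y),$$

where $L'$ runs over the powers of two with $L'\ge4$ and $L'^{40}\ge r(x)$. The right-hand side depends only on $(x,Y)$. By (3), its $\mathbb P_x$-expectation is at most

$$C(1+r(x))\sum_{L'}L'^{-1/3}\le C(1+r(x))^\alpha .$$

Multiplying (4) by $\omega$ and taking expectations therefore gives $D\le D/2+C\,\mathbb EW^\alpha$.

We have $\|\theta-\theta'\|^2\le2\|\theta-\bar\theta(Y)\|^2+2\|\theta'-\bar\theta(Y)\|^2$. Jensen's inequality and (8) then give

$$D\le C\,\mathbb EU^\alpha+C\,\mathbb E\,r(\theta)^\alpha .$$

Both $\hat f_K$ and $J$ are functions of $(Y,B)$. By the orthogonality and optimality of conditional expectations,

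$$\mathbb E[r(\theta)\mid J]=\mathbb E\big[\|\theta-\tilde\theta\|^2+\|u\|^2\mid J\big]\le\mathbb E\big[\|\theta-\hat f_K\|^2+\|u\|^2\mid J\big]\le2^J+\mathbb E\big[\|u\|^2\mid J\big].$$

By concavity, $\mathbb E\,r(\theta)^\alpha\le C\,\mathbb EU^\alpha+D^\alpha$. Thus $D\le C\,\mathbb EU^\alpha+CD^\alpha$. Since $\alpha<1$ and $U\ge2$, we conclude that $D\le C\,\mathbb EU^\alpha$.

*Step 3: selection under the prior.* Let $\hat k(Y)$ be the first index for which $\|\hat f_k-\bar\theta(Y)\|^2$ is within 1 of its infimum. Then

$$\begin{aligned}\mathbb E\|\hat f_{\hat k}-\theta\|^2&=\mathbb E\|\theta-\bar\theta(Y)\|^2+\mathbb E\|\hat f_{\hat k}-\bar\theta(Y)\|^2\\&\le\mathbb E\big[\|\theta-\tilde\theta\|^2+\|u\|^2+\|\hat f_K-\tilde\theta+u\|^2\big]+1\\&\le\mathbb E\big[(1+\omega^{-1})\big(\|\theta-\tilde\theta\|^2+\|\hat f_K-\tilde\theta\|^2\big)\big]+3D+1\\&=\mathbb E\big[(1+\omega^{-1})\|\hat f_K-\theta\|^2\big]+3D+1 .\end{aligned}$$

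As $\mathcal H/\omega\le U^\alpha$, there is a universal $C_0$ such that

$$\mathbb E\|\hat f_{\hat k}-\theta\|^2\le\int b\,d\pi,\qquad b:=\mathcal H+C_0U^\alpha .\tag{9}$$

*Step 4: from priors to all functions.* Let $F$ be a finite non-empty subset of $\{b<\infty\}$. Let $\mathcal R\subset\mathbb R^F$ be the set of vectors that dominate the risk function of some estimator on $F$. It is convex and upward closed, and it is non-empty by (9).

Suppose that $b+1\notin\mathcal R$. By separation, there is a probability $\pi$ on $F$ with $\int R\,d\pi\ge\int b\,d\pi+1$ for all $R\in\mathcal R$. Apply (9) to $\pi_t=(1-t)\pi+t\,\mathrm{Unif}(F)$, where $0<t<1$. This gives $R\in\mathcal R$ with $(1-t)\int R\,d\pi\le\int b\,d\pi_t$, a contradiction for small $t$. So some estimator has risk at most $b+1$ on $F$.

Fix $\theta_0$ with $b(\theta_0)<\infty$; if there is none, there is nothing to prove. In the Hilbert space of $\mathbb P_{\theta_0}$-square-integrable estimators, consider the sets

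$$\mathcal C_\theta=\{\hat f:\mathbb E_\theta\|\hat f-\theta\|^2\le b(\theta)+1\}.$$

They are convex. They are closed by Fatou's lemma and the equivalence of the laws, hence weakly closed. The set $\mathcal C_{\theta_0}$ is bounded, hence weakly compact. Taking $F\ni\theta_0$ above shows that all finite intersections are non-empty. Any element of $\bigcap_\theta\mathcal C_\theta$ satisfies the theorem. ■

## A.4. *Proofs of Theorem* 5.2 *and Corollary* 5.3

*Proof of Theorem 5.2* The inequality follows from Theorem 5.1 and Proposition 4.2. Suppose now that all the $\hat f_k$ are KK-estimators in one basis. We may assume that $b$ is finite somewhere.

For a sequence $\kappa=(\kappa_i(Y))$ of keeping probabilities, put

$$R(\theta,\kappa)=\sum_i\mathbb E_\theta\big[\kappa_i\xi_i^2+(1-\kappa_i)\theta_i^2\big].$$

These sequences form a convex set, which is compact in the product of the weak-star topologies of $L_\infty(\mathbb P_0)$. The function $R(\theta,\cdot)$ is affine. It is lower semicontinuous, being a sum of non-negative continuous terms. The selector in (9) is a KK-estimator. The separation and compactness argument of Step 4 therefore gives $\kappa$ with $R(\cdot,\kappa)\le b+1$. We fix Borel versions of the $\kappa_i$ with values in $[0,1]$.

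We now remove the randomisation. Fix $i$ and $\eta>0$. Partition $\mathbb R$ into intervals $I$ such that $|I|\le\eta/(1+z^2)$ for all $z\in I$. With the other coordinates of $y$ fixed, let $\chi_i=1$ when $y_i$ lies in the initial part of $I$ of length $\int_I\kappa_i\,dy_i$, and let $\chi_i=0$ on the rest of $I$.

Consider

$$G(z)=\big((z-\theta_i)^2-\theta_i^2\big)\Phi'(z-\theta_i)=z\big(2(z-\theta_i)-z\big)\Phi'(z-\theta_i).$$

It satisfies $|G'(z)|\le C(1+z^2)(1+(z-\theta_i)^2)\Phi'(z-\theta_i)$. Since $\chi_i-\kappa_i$ integrates to zero on each $I$,

$$\Big|\int(\chi_i-\kappa_i)G\,dy_i\Big|\le\sum_I|I|\int_I|G'|\le C\eta ,$$

uniformly in $\theta_i$ and in the other coordinates. Choosing $\eta=2^{-i}$ gives $R(\cdot,\chi)\le b+C$.

In particular, $(\chi_iY_i)$ is almost surely square summable. Kill all coefficients beyond the first index after which its tail has norm at most 1. This gives a KK-estimator with risk at most $(\sqrt{b+C}+1)^2\le\mathcal H+C\mathcal H^\alpha$. ■

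*Proof of Corollary 5.3* Apply Theorem 5.2 at each $\epsilon$. Put $E_M=\mathbb E\min_{k\le M}\|\hat f_k-f\|^2$, so that $\mathcal H\le E_M+\epsilon^2\max_{k\le M}p_k$.

Under the assumption of (a), $\mathcal S_{n_k}(f)/\epsilon^2\to\infty$ for each $k\le M$. By (7) and a union bound, $E_M/\epsilon^2\to\infty$, and (1) follows.

For (b), use $\mathbb E\|\hat f-f\|^2\le C\mathcal H\le C(\mathbb E\|\hat f_k-f\|^2+p_k\epsilon^2)$. ■

## A.5. *Proof of Theorem* 5.4

*Proof* For large $a$, put $N=\lfloor a^{-2/3}e^{a^2/2}\rfloor$ and $x=Ne^{-a^2/2}$, so that $x\sim a^{-2/3}$. In the first $N$ coordinates, split $\{-a,a\}^N$ into $\Theta_1$ and $\Theta_2$ according to the parity of the number of negative entries. Let $\hat f_k$ be a point of $\Theta_k$ nearest to $(Y_1,\dots,Y_N)$.

Let $\theta\in\Theta_k$. Any other point of $\Theta_k$ differs from $\theta$ in $j\ge2$ places. It is at squared distance $4a^2j$, and it is selected with probability at most $\Phi(-a\sqrt j)\le a^{-1}e^{-a^2j/2}$. Therefore

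$$\mathbb E_\theta\|\hat f_k-\theta\|^2\le4a\sum_{j\ge2}\frac{x^j}{(j-1)!}\le8ax^2\le8a^{-1/3}.$$

Under the uniform prior on $\{-a,a\}^N$, the coordinates are independent. Any estimator fails to give the correct sign of a given coordinate with probability at least $\Phi(-a)$. Its Bayes risk is thus at least $Na^2\Phi(-a)\ge cax\ge ca^{1/3}$. It remains to take $a$ large enough. ■

## A.6. *Proof of Proposition* 5.5

*Proof* Take $M$ disjoint blocks of $N$ coordinates. Let $\hat f_k$ keep the coefficients of block $k$ with $|Y_i|>a$. If $\theta=a\psi_I$ and $I$ lies in block $k$, then

$$\mathbb E_\theta\|\hat f_k-\theta\|^2\le a^2/2+1+N\,\mathbb E\big[\xi_1^2\mathbf 1\{|\xi_1|>a\}\big]\le a^2/2+2a\le2a^2 .\tag{10}$$

Draw $I$ uniformly among the $MN$ coordinates. The Bayes risk is $a^2$ times the expected posterior mass of the wrong positions, that is,

$$a^2\,\mathbb E\frac{\Sigma}{\Sigma+e^{a\xi_I}},\qquad\Sigma=\sum_{i\ne I}e^{a\xi_i-a^2}.$$

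Each truncated term $e^{a\xi_i-a^2}\mathbf 1\{\xi_i\le a\}$ has mean $1/(2N)$ and second moment $\Phi(-a)\le1/(aN)$. Their sum has mean at least $3M/8$ and variance at most $M/a$. Chebyshev's inequality gives $\mathbb P(\Sigma<M/4)\le64/(aM)$.

Let $\zeta$ be an independent standard logistic variable. The Bayes risk is at least

$$a^2\,\mathbb P\big(a\xi_I+\zeta\le\ln(M/4)\big)-64a/M .$$

The variable $a\xi_I+\zeta$ is symmetric, with density at least $c/a$ on $[0,a]$. For $4\le M\le e^a$, the Bayes risk is therefore at least $a^2/2+ca\ln(M/4)-16a$. Comparison with (10) proves the claim when $M_0$ is large enough. ■

## A.7. *Proof of Corollary* 6.1

*Proof* For fixed data, basis, level and rule, the kept set decreases as $m$ increases. It is therefore determined by its cardinality. Call *signature* of $\tau$ the basis together with all these cardinalities. The data and the signature determine $\hat f_\tau$.

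There are at most $C\ln(1/\epsilon)$ levels, each with at most $\epsilon^{-2}$ coefficients. The number $M$ of possible signatures thus satisfies $\ln M\le C_P\ln^2(1/\epsilon)$.

Enumerate the countable set of tunings. For the $k$th signature, let $\hat f_k=\hat f_\tau$, where $\tau$ is the first tuning having that signature on the observed data. Let $\hat f_k=0$ if there is no such tuning. Each $\hat f_k$ is a measurable KK-estimator in a fixed basis, and $\min_k\|\hat f_k-f\|\le\inf_\tau\|\hat f_\tau-f\|$. Hence

$$\mathcal H(f)\le\mathcal O(f)+C_P\,\epsilon^2\ln^{80}(1/\epsilon),$$

and Theorem 5.2 gives the first inequality. The second follows because $\epsilon^2\ln^{80}(1/\epsilon)=o(v_\epsilon)$. ■
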